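# Comparing memoryless channels and additive decoding metrics through the pairwise error probability

Claude

*Autonomous unpublished manuscript*

### Abstract

*We ask when one discrete memoryless channel with a real-valued additive decoding metric is at least as good as another, whatever the code or the prior. Necessary and sufficient single-letter conditions are given for two comparisons. The first concerns the error probability of each message of each code of length n, where the worst ratio is either O(n²) or exponentially large for infinitely many n. The second concerns the distribution of the pairwise error probability given the transmitted word, up to a factor exp(o(n)) and a shift of o(n) nats. For maximum likelihood decoding we also treat the average over the transmitted word. With the same tolerances, two meta-converses are ordered for all priors exactly when the single-letter Gallager functions are ordered.*

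## I. Introduction

Elkayam and Feder [1] attach one function to a channel, a decoding metric and a prior: the cumulative distribution function $F(R)$ of minus the log of the randomized pairwise error probability. It determines the random coding error, and it equals the error of a fixed code when the prior is uniform on that code. In the matched case it is the meta-converse of Polyanskiy *et al.* [2]. The framework is developed further in [3], [4].

Since $F$ is defined for every metric, it can be used to compare channel–metric pairs. When is the function $F$ of one pair below that of another, for every blocklength and every prior? The priors include all codes, so there is no evident reason for a single-letter answer.

Much is known for optimal decoding. Degradation [5] is equivalent to an ordering of the error probability for all stochastic encoders [6]. The more capable order [7] compares average error probabilities up to a factor $O(n)$, through Fano's inequality [8], and [9] applies a quantitative version of it to list decoding. Hirche [10] studies the orders defined by Rényi informations. These are moment conditions, whereas $F$ is a tail probability.

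For mismatched decoding, Asadi Kangarshahi and Guillén i Fàbregas [11] and Somekh-Baruch [12] compare two systems by coupling the channels so that an error of one forces an error of the other. This gives a sufficient condition. We know of no earlier condition that is also necessary.

We give such conditions for finite alphabets and real-valued additive metrics, with the comparison made separately for each transmitted word. Theorem 1 treats ordinary decoding, and its condition is strictly weaker than coupling. Theorem 2, the main result, treats the whole function $F$, up to a factor $e^{o(n)}$ and a shift of $o(n)$ nats. For matched decoding, Theorem 3 does the same after averaging over the transmitted word. For two mismatched pairs, our conditions are sufficient for the averaged comparison but do not characterize it.

Section II collects definitions and two counting lemmas. Section III proves Theorem 1. Section IV develops the tool that passes from moments to tails, and Section V uses it for Theorems 2 and 3. Section VI discusses consequences and open points.

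## II. Notation and Background

### A. Notation

Alphabets are finite and logarithms are natural. Bold letters are words of length $n$, and $R\ge0$ is a total number of nats. For a nonnegative vector $q$, put $\|q\|_{1/\rho}=(\sum_u q(u)^{1/\rho})^\rho$ if $\rho>0$, and $\|q\|_{1/\rho}=\max_u q(u)$ if $\rho=0$.

We compare a memoryless channel $W:\mathcal X\to\mathcal Y$ with metric $m:\mathcal X\times\mathcal Y\to\mathbb R$ to a memoryless channel $V:\mathcal X\to\mathcal Z$ with metric $\ell:\mathcal X\times\mathcal Z\to\mathbb R$. Metrics add over coordinates. The **advantage** of a competitor $x'$ over the transmitted letter $x$ is
$$\Delta_W(x,x',y)=m(x',y)-m(x,y),\qquad \Delta_V(x,x',z)=\ell(x',z)-\ell(x,z).$$
Only outputs of positive probability given $x$ are considered. With the transmitted word $\mathbf x$ fixed, $\Delta_W(\mathbf x')$ is the random sum of the advantages of $\mathbf x'$, and $\Delta_W^I(\mathbf x')$ is the sum over a set $I$ of coordinates. Every definition made for $W$ is also used for $V$.

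Let $a\ge1$ bound the absolute values of the single-letter advantages. Let $w$ be the least positive transition probability of the two channels. Let $\gamma$ be the least positive difference between single-letter values of $\Delta_V$, or $1$ if there is none. Implied constants depend only on the two pairs, and on $\rho$ where it is held fixed.

### B. The pairwise error probability

For a prior $Q$ on $\mathcal X^n$ and an independent $U$ uniform on $[0,1]$, the **randomized pairwise error probability** of [1] is
$$p_e=Q\{\mathbf x':\Delta_W(\mathbf x')>0\}+U\cdot Q\{\mathbf x':\Delta_W(\mathbf x')=0\}.$$
For any transmitted word $\mathbf x$, put
$$F_W(R|\mathbf x)=\Pr\{-\log p_e\le R\},\qquad F_W(R)=\sum_{\mathbf x}Q(\mathbf x)F_W(R|\mathbf x).$$
If $\theta_W=Q\{\mathbf x':\Delta_W(\mathbf x')\ge0\}$, then $U\theta_W\le p_e\le\theta_W$. Hence
$$F_W(R|\mathbf x)\le\Pr\{\theta_W\ge e^{-R}\}\le2F_W(R+\log2\,|\,\mathbf x).\tag{1}$$

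A code is a list of words, decoded by maximum metric with uniform tie breaking. Let $\varepsilon_W(i)$ be the error probability of message $i$. If $\mathcal C$ is the set of words of the other messages, then
$$\tfrac12\Pr\{\max_{\mathcal C}\Delta_W\ge0\}\le\varepsilon_W(i)\le\Pr\{\max_{\mathcal C}\Delta_W\ge0\}.\tag{2}$$

### C. Two counting lemmas

For $\mathcal C\subseteq\mathcal X^n$ with positive weights $\mu$, write $\mu_W=\mu\{\mathbf x'\in\mathcal C:\Delta_W(\mathbf x')\ge0\}$. The first lemma turns near errors into errors.

**Lemma 1.** *Suppose that $\Pr\{\Delta_V(\mathbf x')\ge0\}>0$ for every $\mathbf x'\in\mathcal C$. Let $d\ge1$ be an integer, $S=(n|\mathcal Z|)^d$ and $L>0$. Then*
$$\Pr\big\{\mu\{\Delta_V\ge-d\gamma\}\ge L\big\}\le Sw^{-d}\Pr\{\mu_V\ge L/S\}.$$

The second lemma supplies the codes that prove necessity. Let $J$ take finitely many values, with a letter $x_j$ attached to each. For a law $P$ of $(J,X',Y)$ and a fixed $\rho\ge0$, put
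$$\Gamma_W(P)=\rho H(X'|Y,J)-\sum_jP(j)\,D\big(P_{Y|J=j}\,\|\,W(\cdot|x_j)\big).$$

**Lemma 2.** *Suppose that $\mathbb E_P\Delta_W(x_J,X',Y)\ge0$. Along an infinite sequence of blocklengths there are a word $\mathbf x$, a set $\mathcal C$ with unit weights, and a number $1\le L\le|\mathcal C|$, such that*
$$\liminf\tfrac1n\log\big(L^\rho\Pr\{\mu_W\ge L\}\big)\ge\Gamma_W(P),$$
$$\limsup\tfrac1n\log\mathbb E[\mu_V^\rho;\ \mu_V\ge1]\le\max_{\tilde P}\Gamma_V(\tilde P).$$
*The maximum is over laws of $(J,X',Z)$ with $\tilde P_{JX'}=P_{JX'}$ and $\mathbb E_{\tilde P}\Delta_V(x_J,X',Z)\ge0$. It is $-\infty$ if there are none.*

Both lemmas are proved in the appendix.

## III. Comparison of the error probability of each message

In single-letter expressions, $Y\sim W(\cdot|x)$ and $Z\sim V(\cdot|x)$.

**Theorem 1.** *For finite alphabets and real-valued additive metrics, the following are equivalent.*

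*(a) There is $s\in[0,\infty)$ such that, for every $x\in\mathcal X$ and every $v:\mathcal X\to\mathbb R$,*
$$\mathbb E\max_{x'}\big[v(x')+s\Delta_W(x,x',Y)\big]\le\mathbb E\max_{x'}\big[v(x')+\Delta_V(x,x',Z)\big].\tag{3}$$

*(b) There is a constant $c$ such that $\varepsilon_W(i)\le cn^2\varepsilon_V(i)$ for every $n$, every code of length $n$ and every message $i$.*

*(c) Statement (b) holds with $cn^2$ replaced by some sequence $e^{o(n)}$.*

*If they fail, there is a sequence of codes and messages for which $\varepsilon_W(i)=e^{-o(n)}$ while $\varepsilon_V(i)$ is exponentially small.*

*Proof.* (a)⇒(b). Fix $\mathbf x$ and a nonempty $\mathcal C$, and put $M_W=\max_{\mathcal C}\Delta_W$. We claim that, for every real $t$,
$$\mathbb E(sM_W+t)_+\le\mathbb E(M_V+t)_+.\tag{4}$$
Replace $s\Delta_W$ by $\Delta_V$ one coordinate at a time, as in [7] and in McDiarmid's percolation comparisons [14]. Given the outputs outside coordinate $j$, the expression has the form $\max_{x'}[v(x')+s\Delta_W(x_j,x',Y_j)]$. The positive part is absorbed into $v(x_j)$, because the advantage of $x_j$ is zero. Letters that no competitor uses at $j$ get a very negative $v$. By (3), the replacement does not decrease the expectation. This proves (4).

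Now delete from $\mathcal C$ all words with $\Pr\{\Delta_W(\mathbf x')\ge0\}=0$. If none remain, then $\varepsilon_W(i)=0$. Applying (4) to a single remaining word, with $t>0$ arbitrarily small, shows that $\Pr\{\Delta_V(\mathbf x')\ge0\}>0$. So (4) with $t=\gamma$ and Lemma 1 with $d=L=1$ give
$$\gamma\Pr\{M_W\ge0\}\le(an+\gamma)\Pr\{M_V\ge-\gamma\}\le(an+\gamma)\frac{n|\mathcal Z|}{w}\Pr\{M_V\ge0\}.$$
Together with (2), this proves (b). Clearly (b) implies (c).

It remains to construct the codes in the last assertion when (a) fails. For a distribution $\pi$ on $\mathcal X$, let $T_W(x,\pi)$ be the maximum of $\mathbb E\Delta_W(x,X',Y)$ over couplings of $\pi$ and $W(\cdot|x)$. The left side of (3) equals
$$\max_\pi\big[\langle\pi,v\rangle+sT_W(x,\pi)\big],$$
and similarly for the right side. So no $s\ge0$ satisfies $sT_W\le T_V$ everywhere.

Both $T_W$ and $T_V$ are values of linear programs, hence piecewise linear in $\pi$. There are therefore finitely many points $(x_j,\pi_j)$ such that every value of $(T_W,T_V)$ is a convex combination of the values at these points. Consider the linear program, over probability vectors $\omega$,
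$$\text{minimize }\sum_j\omega_jT_V(x_j,\pi_j)\quad\text{subject to}\quad\sum_j\omega_jT_W(x_j,\pi_j)\ge0.$$
It is feasible, since $T_W(x,\pi)=0$ when $\pi$ is the point mass at $x$. If its value were nonnegative, duality would give $s\ge0$ with $sT_W\le T_V$. So the value is negative.

Let $P$ consist of an optimal $\omega$ and the optimal couplings for $W$, and apply Lemma 2 with $\rho=0$. Then $\Gamma_W(P)=0$. An admissible $\tilde P$ with $\Gamma_V(\tilde P)=0$ would give $\sum_j\omega_jT_V(x_j,\pi_j)\ge0$. By compactness, $\max\Gamma_V<0$. By (2), the code formed by $\mathbf x$ and $\mathcal C$ has the stated behavior. ∎

The criterion can be solved explicitly when $W$ is an erasure channel.

**Corollary.** *Let $|\mathcal X|\ge2$, let $W$ erase its input with probability $\alpha$, and let $m(x,y)=1\{y=x\}$. The statements of Theorem 1 hold if and only if*
$$\alpha\le\alpha^*:=\min_{x\ne x'}\ \inf_{t>0}\ \mathbb E\big(1+\Delta_V(x,x',Z)/t\big)_+.$$

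*Proof.* Normalize $v(x)=0$. The left side of (3) depends only on $t=\max_{x'\ne x}v(x')$. The right side is least when the remaining entries of $v$ tend to $-\infty$. Thus (3) says that
$$\alpha t+(1-\alpha)(t-s)_+\le\mathbb E\big(t+\Delta_V(x,x',Z)\big)_+\qquad(t>0,\ x'\ne x).$$
This forces $\alpha\le\alpha^*$. Conversely, suppose that $\alpha\le\alpha^*$. If $\alpha=1$, any $s$ works. Otherwise take $s=a/(1-\alpha)$. The left side is then $\alpha t$ for $t\le s$ and $t-a$ for $t>s$, so the inequality holds. ∎

*Remark 1.* A coupling with $s\Delta_W\le\Delta_V$ for all competitors, as in [11], [12], implies (3). The converse fails. Let $V$ be the ternary channel whose output is uniform on the two letters other than the input, with $\ell(x,z)=1\{z\ne x\}$. Then $\alpha^*=1/2$. No output of $V$ is compatible with all three inputs, so coupling and degradation both require $\alpha=0$.

## IV. From moments to tail probabilities

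Inequalities between the quantities $\|\cdot\|_{1/\rho}$ extend to blocks without loss.

**Lemma 3.** *Let $\xi_j(x',y)$ and $\zeta_j(x',z)$ be nonnegative kernels. Suppose that, for each $j\le k$ and all $q\ge0$ on $\mathcal X$,*
$$\sum_y\|q\,\xi_j(\cdot,y)\|_{1/\rho}\le\sum_z\|q\,\zeta_j(\cdot,z)\|_{1/\rho}.$$
*Then the same holds for the product kernels and all $q\ge0$ on $\mathcal X^k$.*

*Proof.* Replace the factors one at a time. At step $j$, fix the other outputs and take $\|\cdot\|_{1/\rho}$ first over the other input coordinates. What remains is the single-letter inequality for a new $q$. ∎

This does not by itself compare tails, because for a general prior no single Chernoff parameter need be tight. We shall use a test function whose logarithm has slowly varying slopes. On a short block it behaves like a moment, whose order depends on the outputs outside the block.

Let $\mathcal C\subseteq\mathcal X^n$ be nonempty, with weights $\mu(\mathbf x')\ge1$. Let $\phi:\mathbb R^2\to\mathbb R$ be concave and nondecreasing in each argument, with a $\kappa$-Lipschitz gradient. For $f:\mathcal C\to[-\infty,\infty)$ and $b\ge0$, define
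$$\Phi_b(f)=\max_A\ \exp\phi\big(\log\mu(A)+b,\ \min_Af\big).$$
The maximum is over nonempty $A\subseteq\mathcal C$ on which $f$ is finite, and is $0$ if there is no such set. We use the convention $e^{\lambda\cdot(-\infty)}=0$ for all $\lambda\ge0$.

**Lemma 4 (Block replacement).** *Let $I$ be a set of coordinates. Let $g$ and $g'$ range over two finite families of functions $\mathcal X^I\to[-\infty,\infty)$, and let $\int$ denote a sum over the relevant family with fixed nonnegative weights. Assume that:*

1. *$f$ and each $g'$ take at most $N$ finite values;*
2. *$D\ge1$ bounds $\log|\mathcal X^I|$, $\log N$ and the finite values of $|g'|$;*
3. *for every value $(\rho,\lambda)$ of $\nabla\phi$ and every $q\ge0$ on $\mathcal X^I$,*
$$\int\|qe^{\lambda g}\|_{1/\rho}\le B\int\|qe^{\lambda g'}\|_{1/\rho}.\tag{5}$$

*Then, with $N'=N(1+\log\mu(\mathcal C))$,*
$$\int\Phi_b(f+g)\le BN'e^{5\kappa D^2}\int\Phi_{b+\log(NN')}(f+g').$$

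*Proof.* A *cell* is a nonempty set $\{\mathbf x'\in\mathcal C:f(\mathbf x')=t,\ \mathbf x'_I=u\}$ with $t$ finite. Label it $(t,j)$, where $j$ is the integer part of the log of its weight. A *class* is the union of the cells with one label.

There are at most $N'$ classes, so every admissible $A$ has at least a fraction $1/N'$ of its weight in one class. Put $b'=b+\log N'$. Monotonicity of $\phi$ gives
$$\Phi_b(f+g)\le\sum_{\text{classes}}\Phi^{\rm cl}_{b'}(f+g),\tag{6}$$
where $\Phi^{\rm cl}$ restricts $A$ to the class.

Fix the class $(t,j)$. The functions $f+g$ and $f+g'$ are constant on cells, so only unions of cells matter. Each such union satisfies $j\le\log\mu(A)\le j+1+D$. Put
$$(\rho,\lambda)=\nabla\phi(j+b',t),\qquad c_0=\exp\big(\phi(j+b',t)-\rho j\big).$$
Let $q(u)$ be the $\rho$-th power of the weight of the cell of this class with $\mathbf x'_I=u$, and $0$ if there is no such cell. None of these quantities depends on $g$ or $g'$.

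A concave function lies below its tangent plane, so
$$\Phi^{\rm cl}_{b'}(f+g)\le c_0\max_A\mu(A)^\rho e^{\lambda\min_Ag}\le c_0\|qe^{\lambda g}\|_{1/\rho}.\tag{7}$$
If $\|qe^{\lambda g'}\|_{1/\rho}>0$, one of the at most $N$ finite level sets $A$ of $g'$ in the class satisfies
$$\|qe^{\lambda g'}\|_{1/\rho}\le(N\mu(A))^\rho e^{\lambda g'(A)}.$$
The point $(\log\mu(A)+b'+\log N,\ t+g'(A))$ differs from $(j+b',t)$ by at most $3D$ and $D$ in the two coordinates. At that point $\phi$ is at most $5\kappa D^2$ below the tangent plane. Hence
$$c_0\|qe^{\lambda g'}\|_{1/\rho}\le e^{5\kappa D^2}\Phi_{b'+\log N}(f+g').\tag{8}$$
Combine (7), (5) and (8), and sum over the classes in (6). ∎

## V. Comparison of the converse function

Throughout this section,
$$K=\lceil n^{3/5}\rceil,\qquad k=\lceil n/K\rceil,\qquad\kappa=n^{-3/5},\qquad\chi(t)=\tfrac\kappa2(t_+)^2.$$
The coordinates are split into $K$ blocks of size $k$ or $k-1$. In error terms, $\log n$ stands for $\log(n+1)$.

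### A. Mismatched case

For $\rho,\lambda\ge0$ and $q\ge0$ on $\mathcal X$, define
$$G_W(\rho,\lambda;x,q)=\mathbb E\,\big\|q(\cdot)\,e^{\lambda\Delta_W(x,\cdot,Y)}\big\|_{1/\rho}.$$
Up to parametrization, this is the expectation in the mismatched Gallager function [15], with the transmitted letter held fixed. We also allow $\lambda=\infty$, in which case $e^{\lambda\Delta}$ is $0$, $1$ or $\infty$ according to the sign of $\Delta$.

**Theorem 2.** *For finite alphabets and real-valued additive metrics, the following are equivalent.*

*(a) For all $\rho,\lambda\in[0,\infty)$ there is $\lambda'\in[0,\infty]$ such that*
$$G_W(\rho,\lambda';x,q)\le G_V(\rho,\lambda;x,q)\quad\text{for all }x\text{ and }q.\tag{9}$$

*(b) There is $\delta_n=O(n^{4/5}\log^2n)$ such that, for every $n$, every prior $Q$ on $\mathcal X^n$, every $\mathbf x\in\mathcal X^n$ and every $R\ge0$,*
$$F_W(R|\mathbf x)\le e^{\delta_n}F_V(R+\delta_n|\mathbf x).\tag{10}$$

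*(c) Statement (b) holds with some $\delta_n=o(n)$.*

Sufficiency is proved in three steps.

1. A random partition turns the event that a competitor beats $\mathbf x$ over $W$ into a separate constraint on each block. This lets each block use its own $\lambda'$.
2. Lemma 4 exchanges these constraints, block by block, for advantages over $V$.
3. The smoothing is removed, and Lemma 1 closes the remaining margin.

*Proof.* (a)⇒(b). Put $L=|\mathcal X|^n$ and
$$\mu(\mathbf x')=\big\lfloor2L\min\{1,e^RQ(\mathbf x')\}\big\rfloor.$$
Let $\mathcal C$ consist of the words with $\mu(\mathbf x')\ge1$ and $\Pr\{\Delta_W(\mathbf x')\ge0\}>0$. Rounding loses at most $L$ in total, so $\theta_W\ge e^{-R}$ implies $\mu_W\ge L$. By (1),
$$F_W(R|\mathbf x)\le p:=\Pr\{\mu_W\ge L\}.$$
We may assume that $p>0$, and then $p\ge w^n$. Note that $\log\mu(\mathcal C)=O(n)$ and $\mu_V\le2Le^R\theta_V$.

Taking indicator vectors $q$ in (9) and multiplying over coordinates gives $\Pr\{\Delta_W(\mathbf x')\ge0\}\le\mathbb Ee^{\lambda\Delta_V(\mathbf x')}$ for all $\lambda$. Letting $\lambda\to\infty$ shows that $\mathcal C$ satisfies the hypothesis of Lemma 1.

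*Step 1.* Suppose first that $\Delta_W$ takes a positive value $\Delta_0$ at some $(x,x',y)$. With $q$ the indicator of $x'$, (9) gives $we^{\lambda'\Delta_0}\le e^{\lambda a}$. Thus $\lambda'\le h(1+\lambda)$ for a constant $h$ independent of $\rho$ and $\lambda$.

Put $\eta=a\sqrt{2k\log(4K)}$. Call a word *good* if $\Delta_W^I\ge-\eta$ on every block $I$. Hoeffding's inequality [16, Theorems 2 and 4] applies to a sum of at most $k$ samples drawn without replacement from a population in $[-a,a]$ with nonnegative mean. Such a sum is below $-\eta$ with probability at most $e^{-\eta^2/(2ka^2)}$.

So, for a fixed output and a uniformly random partition, a word with $\Delta_W\ge0$ fails to be good with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the weight $\mu_W$ is good. Averaging over the output, some fixed partition $I_1,\dots,I_K$ satisfies
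$$\Pr\{\mu(\text{good words})\ge L/2\}\ge p/2.\tag{11}$$

If instead $\Delta_W$ is never positive, take $\eta=h=0$ and any partition. A word with $\Delta_W\ge0$ then has advantage zero in every coordinate, so (11) again holds.

*Step 2.* For the block $I_j$, let $g_j=0$ where $\Delta_W^{I_j}\ge-\eta$ and $g_j=-\infty$ elsewhere. Let $g'_j=\Delta_V^{I_j}+h\eta$. The two families are indexed by the outputs on the block, and $\int$ is expectation.

In the first case of Step 1, $e^{\lambda g_j}\le e^{\lambda'\eta}e^{\lambda'\Delta_W^{I_j}}$. In the second, $e^{\lambda g_j}\le e^{\lambda'\Delta_W^{I_j}}$. In both, (9) and Lemma 3 give (5) with $B=e^{h\eta}$.

Take
$$\phi(r,t)=-\chi\big(\log(L/2)-r\big)-\chi(-t).$$
On the event in (11), $\Phi_0(\sum_jg_j)=1$. For $j=1,\dots,K$, condition on the outputs outside $I_j$ and apply Lemma 4 with
$$f=\sum_{i<j}g_i'+\sum_{i>j}g_i.$$
A sum of at most $n$ terms from a fixed finite set has polynomially many values. So we may take $N=(n+1)^{O(1)}$ and $D=O(k)$. The result is
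$$p/2\le e^{\sigma}\,\mathbb E\,\Phi_b(\Delta_V+Kh\eta),\tag{12}$$
where
$$\sigma=K(h\eta+\log N'+5\kappa D^2),\qquad b=K\log(NN').$$
Each of $\sigma$, $b$ and $K\eta$ is $O(n^{4/5}\sqrt{\log n})$.

*Step 3.* Choose $\tau=O(n^{4/5})$ so that $e^{\sigma-\chi(\tau)}\le w^n/4$. The variable $\Phi_b$ in (12) is at most $1$. It is at most $e^{-\chi(\tau)}$ outside the event
$$\mathcal E=\Big\{\mu\{\Delta_V\ge-Kh\eta-\tau\}\ge\tfrac12Le^{-b-\tau}\Big\}.$$
Since $p\ge w^n$, (12) gives $p\le4e^\sigma\Pr\{\mathcal E\}$. Lemma 1 with $d=\lceil(Kh\eta+\tau)/\gamma\rceil$ now yields
$$p\le e^{\delta}\Pr\{\mu_V\ge Le^{-\delta}\},\qquad\delta=O(n^{4/5}\log^2n).$$
The bound $\mu_V\le2Le^R\theta_V$ and (1) give (10).

Clearly (b) implies (c).

(c)⇒(a). For a set $\mathcal C$ with unit weights and $1\le L\le|\mathcal C|$, take $Q$ uniform on $\mathcal C$. Then (1) and (10) give
$$\Pr\{\mu_W\ge L\}\le2e^{\delta_n}\Pr\{\mu_V\ge\tfrac12Le^{-\delta_n}\}.\tag{13}$$
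Fix $\rho$ and $\lambda$. By (13), Markov's inequality and Lemma 2,
$$\Gamma_W(P)\le\max_{\tilde P}\Gamma_V(\tilde P)\quad\text{whenever }\mathbb E_P\Delta_W\ge0.\tag{14}$$
Define
$$\Lambda_W(\lambda';x,\pi)=\max_{P_{X'Y}:\,P_{X'}=\pi}\Big[\lambda'\,\mathbb E\Delta_W(x,X',Y)+\rho H(X'|Y)-D\big(P_Y\|W(\cdot|x)\big)\Big].$$
This is convex and Lipschitz in $\lambda'\in[0,\infty)$. Two applications of the Gibbs variational formula give, for $q>0$,
$$\log G_W(\rho,\lambda';x,q)=\max_\pi\big[\Lambda_W(\lambda';x,\pi)+\langle\pi,\log q\rangle\big].\tag{15}$$

We use the minimax theorem [17] twice. It allows $\sup$ and $\inf$ to be exchanged for a continuous concave–convex function on a product of convex sets, when the set in the supremum is compact.

Fix finitely many points $(x_j,\pi_j)$ and a probability vector $\omega$. Together they specify $P_{JX'}$. The function $\Gamma_W$ is concave on the laws with this marginal. So its maximum under the constraint $\mathbb E_P\Delta_W\ge0$ is $\inf_{\lambda'\ge0}\sum_j\omega_j\Lambda_W(\lambda';x_j,\pi_j)$. The right side of (14) is at most $\sum_j\omega_j\Lambda_V(\lambda;x_j,\pi_j)$. This holds for all $\omega$, and a second exchange gives
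$$\inf_{\lambda'\ge0}\ \max_j\big[\Lambda_W(\lambda';x_j,\pi_j)-\Lambda_V(\lambda;x_j,\pi_j)\big]\le0.\tag{16}$$

Each difference in (16) is convex in $\lambda'$, so it extends continuously to $[0,\infty]$ with values in $[-\infty,\infty]$. Consider the closed sets on which these differences are at most $\epsilon$, for all $(x,\pi)$ and all $\epsilon>0$. By (16) they have the finite intersection property. Hence a single $\lambda'\in[0,\infty]$ makes all the differences nonpositive.

If $\lambda'<\infty$, then (15) gives (9) for $q>0$.

If $\lambda'=\infty$, then $\Delta_W$ is never positive, since otherwise the difference at some point mass $\pi$ would tend to $+\infty$. Formula (15) then holds for $G_W(\rho,\infty;x,q)$ with the joint laws restricted to $\{\Delta_W=0\}$. For such a law with marginal $\pi$, the objective is at most $\Lambda_W(t;x,\pi)$ for every finite $t$, and hence at most $\Lambda_V(\lambda;x,\pi)$. So (9) again holds for $q>0$.

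In both cases continuity extends (9) to $q\ge0$. ∎

*Remark 2.* By (13) with $L=1$, the statements of Theorem 2 imply those of Theorem 1. For binary inputs they are equivalent. Indeed, (3) then says that $\mathbb E\psi(s\Delta_W)\le\mathbb E\psi(\Delta_V)$ for each transmitted letter and every increasing convex $\psi$. The expression inside $G$ is such a function of the advantage, so (9) holds with $\lambda'=s\lambda$.

### B. Matched case

Here both decoders are maximum likelihood, zero transition probabilities are allowed, and the transmitted word is drawn from $Q$. For $0<\theta\le1$, define the nonincreasing step function
$$W^*_{\mathbf y}(\theta)=\max\big\{t:\ Q\{\mathbf x':W^n(\mathbf y|\mathbf x')\ge t\}\ge\theta\big\}.$$
For fixed $\mathbf y$ and $\mathbf X\sim Q$, the variable $p_e$ is uniform [1, Proposition 1], and $W^n(\mathbf y|\mathbf X)=W^*_{\mathbf y}(p_e)$ almost surely. Therefore
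$$F_W(R)=\sum_{\mathbf y}\int_{e^{-R}}^1W^*_{\mathbf y}(\theta)\,d\theta.\tag{17}$$
Gallager's function is
$$E_0(\rho,\pi,W)=-\log\sum_y\Big(\sum_x\pi(x)W(y|x)^{1/(1+\rho)}\Big)^{1+\rho}.$$

**Theorem 3.** *For two channels with finite alphabets and maximum likelihood decoding, the following are equivalent.*

*(a) $E_0(\rho,\pi,W)\ge E_0(\rho,\pi,V)$ for all $\rho>0$ and all distributions $\pi$ on $\mathcal X$.*

*(b) There is $\delta_n=O(n^{4/5})$ such that $F_W(R)\le e^{\delta_n}F_V(R+\delta_n)$ for every $n$, every prior on $\mathcal X^n$ and every $R\ge0$.*

*(c) Statement (b) holds with some $\delta_n=o(n)$.*

In the terminology of [10], condition (a) says that $W$ is $\alpha$-more capable than $V$ for every $\alpha\in(0,1)$.

*Proof.* (a)⇒(b). Put $L=|\mathcal X|^n$. By (17),
$$1-F_V(R)\le e^{-R}\sum_{\mathbf z}\max_{\mathbf x'}V^n(\mathbf z|\mathbf x')\le Le^{-R}.$$
We may therefore assume that $R\le1+\log L$, and also that $F_W(R)>0$.

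Put $M=2Le^R$ and $\mu=\lfloor MQ\rfloor$, and let $\mathcal C$ be the support of $\mu$. Take
$$\phi(r,t)=r+t-\chi(\log L-r),\qquad\Sigma=\frac1M\sum_{\mathbf y}\Phi_0\big(\log W^n(\mathbf y|\cdot)\big).$$
For $\theta\ge e^{-R}$, the words with likelihood at least $W^*_{\mathbf y}(\theta)$ have weight at least $M\theta-L\ge M\theta/2\ge L$. Thus $\Phi_0\ge\frac M2\theta W^*_{\mathbf y}(\theta)$. By (17),
$$F_W(R)\le2R\,\Sigma,\qquad\Sigma\ge\tfrac12e^{-R}w^n.\tag{18}$$

The gradients of $\phi$ have the form $(1+\rho,1)$ with $\rho\ge0$. On each block, let $g$ and $g'$ be the two log-likelihoods, and let $\int$ be the sum over outputs. By (a), homogeneity and Lemma 3, condition (5) holds with $B=1$. For the gradient $(1,1)$ it is an equality. Applying Lemma 4 to the $K$ blocks in turn gives
$$\Sigma\le\frac{e^\sigma}M\sum_{\mathbf z}\Phi_b\big(\log V^n(\mathbf z|\cdot)\big),\qquad\sigma,b=O(n^{4/5}).$$

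Let $\tau>0$ and $\theta_1=\frac12e^{-R-b-\tau}$. A set $A$ with $Q(A)=\theta$ gives a value of at most $Me^b\theta V^*_{\mathbf z}(\theta)$ in the definition of $\Phi_b$. There are two cases.

- If $\theta\ge\theta_1$, then $\theta V^*_{\mathbf z}(\theta)\le2\int_{\theta_1/2}^1V^*_{\mathbf z}$.
- If $\theta<\theta_1$, the value carries a further factor $e^{-\chi(\tau)}$, and $\theta V^*_{\mathbf z}(\theta)\le\int_0^1V^*_{\mathbf z}$.

Summing over $\mathbf z$ gives
$$\Sigma\le e^{\sigma+b}\big[2F_V(R+b+\tau+\log4)+e^{-\chi(\tau)}\big].$$
Choose $\tau=O(n^{4/5})$ with $e^{\sigma+b-\chi(\tau)}\le\frac14e^{-R}w^n$. By (18) the last term contributes at most $\Sigma/2$, and (b) follows.

Clearly (b) implies (c).

(c)⇒(a). We use a moment estimate of the kind in Arıkan's guessing inequality [18]. Fix $\rho>0$ and let $Q=\pi^n$. Each $W^*_{\mathbf y}$ has at most $N=(n+1)^{O(1)}$ steps. Put $u_{\mathbf y}=\max_\theta\theta^{1+\rho}W^*_{\mathbf y}(\theta)$. Both
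$$\int_0^1\theta^\rho W^*_{\mathbf y}\,d\theta\qquad\text{and}\qquad\Big(\int_0^1(W^*_{\mathbf y})^{1/(1+\rho)}d\theta\Big)^{1+\rho}$$
lie between $u_{\mathbf y}/(1+\rho)$ and $N^{1+\rho}u_{\mathbf y}$. Summing over $\mathbf y$ gives
$$\rho\int_0^\infty F_W(R)e^{-\rho R}dR=\mathbb E\,p_e^\rho=e^{-nE_0(\rho,\pi,W)+O(\log n)}.$$
By (c), this is at most $e^{(1+\rho)\delta_n}$ times the same quantity for $V$. Letting $n\to\infty$ proves (a). ∎

## VI. Discussion and Further research

Reference [1] asks for an informational counterpart of the mismatched $F$. The results above give a bound of that kind. Under any product law $Q\times Q_Y$, the event $\{-\log p_e\le R\}$ has probability $1-e^{-R}$, whatever the metric. So, when (9) holds, averaging (10) gives
$$F_V(R+\delta_n)\ge e^{-\delta_n}\sup_{Q_Y}\beta_{1-e^{-R}}\big(Q\times Q_Y,\ QW^n\big),$$
where $\beta$ is the Neyman–Pearson function. Likewise, under (3), every lower bound on the maximum likelihood error over $W$ holds for $(V,\ell)$ up to a factor $O(n^2)$. We do not claim to improve the numerical bounds on mismatch capacity in [13].

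When $Q$ is uniform on a code of size $M$, $F(\log(M/L))$ is the error probability with lists of size $L$; see [4]. Theorems 2 and 3 therefore compare list decoders on every code, with lists enlarged by a factor $e^{o(n)}$.

This is a stronger requirement than comparing ordinary decoders. Take the ternary pair of Remark 1 with $\alpha=1/2$, for which both decoders are maximum likelihood and (3) holds. For uniform $\pi$,
$$e^{-E_0(\rho,\pi,W)}=\tfrac12(1+3^{-\rho}),\qquad e^{-E_0(\rho,\pi,V)}=(2/3)^\rho.$$
The first exceeds the second exactly when $\rho>1$, so the functions $F$ are not ordered. The failure begins at the slope $-1$ that [1] identifies as the limit of random coding.

The main open point is the comparison of two mismatched pairs after averaging over the message. Averaging matters even for matched decoders. For a binary symmetric channel with crossover probability $p<1/2$, the Corollary gives $\alpha^*=2p$. Yet the erasure channel remains more capable until $\alpha$ reaches the binary entropy of $p$ in bits. We also do not know the best possible orders of the factor $n^2$ and of $\delta_n$.

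## Appendix: Proofs

### A. Proof of Lemma 1

Fix a possible output $\mathbf z$ in the event on the left, and a word $\mathbf x'$ with advantage at least $-d\gamma$. One at a time, change coordinates at which its advantage is not maximal to a possible output at which it is maximal. Each change gains at least $\gamma$. If no such coordinate remains, the advantage is nonnegative by hypothesis. So at most $d$ changes make it nonnegative.

A Hamming ball of radius $d$ has at most $S$ points. Hence some possible output $\mathbf z'$ within distance $d$ of $\mathbf z$ has $\mu_V\ge L/S$. It satisfies $V^n(\mathbf z'|\mathbf x)\ge w^dV^n(\mathbf z|\mathbf x)$. Each $\mathbf z'$ is chosen for at most $S$ outputs $\mathbf z$, and summing over $\mathbf z$ proves the lemma. ∎

### B. Proof of Lemma 2

For a large integer $\nu$, round $\nu P(j,x',y)$ up when $\Delta_W(x_j,x',y)\ge0$, and down otherwise. Call the resulting counts $n(j,x',y)$. Their sum is $n=\nu+O(1)$, and
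$$\sum_{j,x',y} n(j,x',y)\,\Delta_W(x_j,x',y)\ge0.$$
Let $\mathbf x$ consist of segments, the $j$-th having $n(j)$ copies of $x_j$. Let $\mathcal C$ contain all words with $n(j,x')$ occurrences of $x'$ in segment $j$, for all $j$ and $x'$.

We use the standard estimates for type classes [19, Chapter 2]. The output has the counts $n(j,y)$ with probability
$$\exp\Big(-n\sum_jP(j)D\big(P_{Y|J=j}\|W(\cdot|x_j)\big)+o(n)\Big).$$
For each such output, the same number $L=e^{nH(X'|Y,J)+o(n)}$ of words in $\mathcal C$ have the joint counts $n(j,x',y)$. All of them have nonnegative advantage. This proves the first bound.

For the second, split the words counted by $\mu_V$ according to their joint type $\hat P$ with the segment index and the output. There are polynomially many types. If $\mu_{\hat P}$ is the number of words of type $\hat P$, then
$$\mathbb E[\mu_{\hat P}^\rho;\ \mu_{\hat P}\ge1]\le e^{n\Gamma_V(\hat P)}.$$
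Thus $\mathbb E[\mu_V^\rho;\mu_V\ge1]$ is at most a polynomial in $n$ times the largest of these terms. Every limit point of such types is an admissible $\tilde P$, and $\Gamma_V$ is continuous on the compact set of laws supported on possible outputs. This proves the second bound. ∎
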